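# The Shared-Cut Binary Space Partitioning Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Space Partitioning (BSP)-Tree process of Fan, Li and Sisson is self-consistent on convex polygons. We extend this result to a larger family of processes and prove a converse. In the *shared-cut process*, one hyperplane may split several blocks, which are selected by coin tosses. This process is self-consistent in every dimension $d\ge2$, on bounded open sets and on finite data sets. Conversely, every time-homogeneous Markov process of diffuse hyperplane cuts that separates points and has this consistency property is a shared-cut process. No symmetry, continuity or independence between blocks is assumed. We also show that convex regions alone do not suffice for the converse, by constructing a second isotropic planar process with the same waiting times and block selection rule as the BSP-Tree process.

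## 1 Introduction

Random partitions of a feature space serve as priors for decision trees, random forests and relational models. Such a prior should not depend on the region in which it is generated: sampling on a large region and then discarding part of it should be equivalent to sampling on the remainder. This property is called self-consistency. It is especially useful when the remainder is a finite data set, because a tree can then be stored on the observed points alone.

Fan, Li and Sisson [1] proved that their BSP-Tree process, which makes oblique cuts with arbitrary direction weights, is self-consistent on convex polygons. Like its later extensions, it splits one block at a time and lets different blocks evolve independently. The known uniqueness theorem [2] assumes both features. It therefore does not tell us which interactions between blocks are compatible with self-consistency.

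We answer this question for hyperplane cuts. The rates may depend on the region and on the whole current partition, and a hyperplane may split any subset of the blocks it crosses. Our main result, Proposition 1, shows that exactly one kind of interaction is possible: a hyperplane carries a probability $p$, and the blocks share it according to independent $p$-coins. The value $p=0$ gives the BSP-Tree process and $p=1$ gives Poisson hyperplanes.

Two further results examine the hypotheses. For processes that split one block at a time, uniqueness follows from the partitions alone, without observing the hyperplanes (Proposition 2). If consistency is required only on convex polygons, uniqueness fails even among isotropic processes that split one block at a time (Proposition 3).

## 2 Related Work

The Mondrian process [3] uses axis-aligned cuts, and Mondrian forests [4] rely on its restriction to finite data sets. Both it and the BSP-Tree process are instances of the STIT tessellations of Nagel and Weiss [5], which are self-consistent in every dimension. Ge et al. [6] and O'Reilly and Tran [7] develop this connection. Schreiber and Thäle [8] note that the driving hyperplane measure need not be translation invariant. All these models have $p=0$ in our notation.

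The closest earlier result is due to Nagel and Biehler [2]. They consider independently evolving convex cells, with a lifetime and a division rule depending only on the cell. They prove that consistency forces both to come from a single hyperplane measure. Split rates depending on the surrounding cells are studied in [9, 10], and [9] remarks that consistency appears to be confined to STIT and closely related processes. Propositions 1 and 2 remove the independence assumption by using finite sub-regions. Proposition 3 shows that it cannot be removed using convex sub-regions alone.

Our rate formula is modelled on the $\Lambda$-coalescents of Pitman [11] and Sagitov [12], and the moment argument at the end of our proof follows [11]. Bertoin [13] and Crane [14] give related classifications. Those results assume exchangeability, whereas here the exchangeability of the blocks along a hyperplane has to be derived from geometry. We also have to pass from consistency of laws to consistency of rates. This is the distinction between weak and strong lumpability [15], and the implication is false for general Markov chains.

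## 3 The Shared-Cut Process

Fix $d\ge2$ and let $\mathcal H$ be the space of affine hyperplanes in $\mathbb R^d$. For $B\subset\mathbb R^d$, let $[B]$ be the open set of hyperplanes that have points of $B$ strictly on both sides. A *region* is a nonempty set that is either finite, or bounded and open.

For a partition $\boxplus$ of a region, write $\boxplus[H]=\{B\in\boxplus:H\in[B]\}$. A *cut* is a pair $(H,I)$ with $\emptyset\ne I\subset\boxplus[H]$. It replaces each $B\in I$ by its parts in the two open half-spaces of $H$. As usual, block boundaries in an open region are ignored.

### 3.1 Generation of the cuts

The parameter is a measure $\Pi$ on $\mathcal H\times[0,1]$, with first marginal $\Lambda$. We call $\Pi$ *admissible* if $\Lambda([A])<\infty$ for every bounded $A$ and $\Lambda\{H:x\in H\}=0$ for every point $x$.

Given a region $A$ and a budget $\tau$, start from $\boxplus=\{A\}$ and repeat the following steps.

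1. Wait an exponential time of rate $\sum_{B\in\boxplus}\Lambda([B])$, and stop if the budget is exceeded. Otherwise choose a block $B^*$ with probability proportional to $\Lambda([B^*])$.
2. Draw $(H,p)$ from the normalized restriction of $\Pi$ to $[B^*]\times[0,1]$.
3. Let $I$ contain $B^*$, and add each other block of $\boxplus[H]$ independently with probability $p$.
4. Make the cut $(H,I)$ with probability $1/|I|$. Otherwise leave the partition unchanged.

Any member of $I$ can play the role of $B^*$, so the cut $(H,I)$ occurs at rate

$$
q^\Pi(\boxplus;dH,I)=\int_{p\in[0,1]}p^{|I|-1}(1-p)^{|\boxplus[H]|-|I|}\,\Pi(dH,dp),\tag{1}
$$

where $0^0=1$. By the binomial theorem, $k\geq1$ specified blocks of $\boxplus[H]$ are split together at rate

$$
\int_{p\in[0,1]}p^{k-1}\,\Pi(dH,dp).\tag{2}
$$

### 3.2 General cutting processes and restriction

A *cutting process* assigns to each region $A$ a time-homogeneous, non-explosive Markov jump process started from $\{A\}$. It is specified by a measurable kernel of finite cut rates $q_A(\boxplus;dH,I)$. We require the rates to be *diffuse*, meaning that the hyperplanes through any fixed point have rate zero. The dependence on $A$ and $\boxplus$ is otherwise arbitrary. The process is *separating* if every two-point region is cut at a positive rate.

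The *record* of the process is the list of its cuts and their times, which is what a partition tree stores. To restrict a record to $A'\subset A$, intersect the blocks with $A'$ and delete the empty ones. In each cut keep only the blocks that are still split, and delete the cut if none remains.

The process is *self-consistent* for $A'\subset A$ and budget $\tau$ if the restricted record on $[0,\tau]$ has the law of the record generated on $A'$. This condition concerns only the process started from the trivial partition.

### 3.3 Self-consistency

The main result is the following classification (proof in Supplementary Material A–C).

**Proposition 1.** *Let $d\ge2$.*

*(i) For every admissible $\Pi$, the shared-cut process is a cutting process. It is self-consistent for all regions $A'\subset A$ and all budgets.*

*(ii) Conversely, suppose a separating cutting process is self-consistent for one budget $\tau>0$ and all regions $A'\subset A$ with $A'$ finite. Then there is a unique admissible $\Pi$ such that, on every region, the process has the law of the shared-cut process with parameter $\Pi$.*

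The self-consistency theorem of [1] is the case of (i) in which $d=2$, the regions are convex polygons, and $\Pi=\omega(\theta)\,d\theta\,dr\otimes\delta_0$. Here $\theta\in[0,\pi)$ is the normal direction of a line and $r$ is its signed distance from the origin.

Part (ii) also identifies the invariant processes. By uniqueness, a process as in (ii) is invariant under a rigid motion exactly when $\Pi$ is. Write $H=\{x:\langle x,u\rangle=r\}$ and apply the standard decomposition of invariant hyperplane measures [16] to each Borel set of values of $p$. Translation invariance then means
$$\Pi=dr\,\varpi(du,dp)$$
for a finite measure $\varpi$ that is even in $u$. Invariance under all rigid motions means that, in addition, $u$ is uniform and independent of $p$. Up to a time scale, the isotropic solutions are thus indexed by the probability measures on $[0,1]$.

On a finite set, the partition does not determine the hyperplanes. When cuts are not shared, the hyperplanes need not be observed (proof in Supplementary Material D).

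**Proposition 2.** *Suppose every cut of a cutting process splits exactly one block. Suppose also that, for all regions $A'\subset A$, the partition-valued process on $A$ restricts in law to the one on $A'$. Then the partitions evolve as in the shared-cut process for an admissible $\Pi=\Lambda\otimes\delta_0$. In particular, different blocks evolve independently.*

### 3.4 Restriction to convex polygons only

Let $\Lambda_0=d\theta\,dr$ in the plane. For a convex polygon $B$, the mass $\Lambda_0([B])$ is the perimeter $PE(B)$. The uniform BSP-Tree process has parameter $\Lambda_0\otimes\delta_0$. The next result shows that, in the setting of [1], self-consistency and isotropy do not characterize it (proof in Supplementary Material E).

**Proposition 3.** *There is a family of time-homogeneous Markov processes of line cuts, indexed by convex polygons, with the following properties.*

1. *Each cut splits one block, and each block $B$ is cut at rate $PE(B)$.*
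2. *The family is invariant under all isometries of the plane.*
3. *It is self-consistent for all convex polygons $V\subset W$ and all budgets.*
4. *On any polygon containing a disc of radius $2$, it is not a shared-cut process. In particular, it is not a BSP-Tree process.*

The construction adapts Bernstein's classical example of dependent signs that are pairwise independent. Three earlier cuts each carry a sign, and the product of the signs biases a new cut. A convex sub-region either contains the whole configuration or has no information about one of the signs.

## 4 Consequences for Modelling

By (2) with $k=1$, a block $B$ is split by $H\in[B]$ at rate $\Lambda(dH)$, whatever the other blocks are. The law of the block containing a given point therefore depends only on $\Lambda$. In particular,
$$
\mathbb P(x\text{ and }y\text{ share a block at time }\tau)=\exp\big(-\tau\Lambda([\{x,y\}])\big).
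$$
Sharing cuts thus leaves the associated forest kernel unchanged.

It does change how the blocks fit together. Take $\Pi=\Lambda_0\otimes F$ on a convex polygon of area $|W|$, where $F$ is a probability measure with mean $m$. By Crofton's formulas, the expected length of the cuts at time $t$ is $\pi t|W|$, and lines cross a segment with $\Lambda_0$-measure twice its length. By (2), at such a crossing both adjacent blocks are split with weight $m$, and exactly one is split with weight $2(1-m)$. Integrating over time gives the expected numbers of interior vertices:
$$
\mathbb E[\text{X-junctions}]=\pi m\tau^2|W|,\qquad
\mathbb E[\text{T-junctions}]=2\pi(1-m)\tau^2|W|.
$$
For $0<m<1$, even the final partition differs in law from both the BSP-Tree and the Poisson line partitions.

## 5 Conclusions

The BSP-Tree process belongs to a family of self-consistent processes indexed by a measure on hyperplanes and sharing probabilities. This family contains every separating cutting process that is self-consistent on finite data sets.

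Two questions are left open: (1) whether Proposition 1(ii) holds for shared cuts when the hyperplanes are not recorded; (2) how to describe the larger class of processes that are self-consistent on convex regions only.

# Supplementary Material

## A Proof of Proposition 1(i)

The rates (1) are diffuse because $\Lambda$ is. By (2),
$$
\int\sum_I|I|\,q^\Pi(\boxplus;dH,I)=\sum_{B\in\boxplus}\Lambda([B])\le|\boxplus|\,\Lambda([A]).
$$
Hence they are finite. The left side is also the drift of the number of blocks. If $\tau_l$ is the time of the $l$-th cut, Gronwall's inequality gives $\mathbb E|\boxplus_{t\wedge\tau_l}|\le e^{t\Lambda([A])}$. Thus $\mathbb P(\tau_l\le t)\le e^{t\Lambda([A])}/l$, and there is no explosion.

Let $\boxplus'$ be the restriction of $\boxplus$ to $A'$, and put $n=|\boxplus[H]|$ and $n'=|\boxplus'[H]|$. The blocks of $\boxplus'[H]$ come from $n'$ distinct blocks of $\boxplus[H]$. A cut restricts to a given cut $(H,I')$, with $|I'|=k$, exactly when it makes the prescribed choice on those $n'$ blocks. Summing over the choices on the other blocks gives
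$$
p^{k-1}(1-p)^{n'-k}\sum_{j=0}^{n-n'}\binom{n-n'}{j}p^j(1-p)^{n-n'-j}=p^{k-1}(1-p)^{n'-k}.
$$

The restricted record therefore has compensator $q^\Pi(\boxplus'_{t-};\cdot)\,dt$. This is predictable for the restricted filtration, so it is also the compensator in that filtration. The law of a non-explosive marked point process is determined by its compensator as a function of its own history [17]. This proves (i). ∎

## B From consistency of laws to consistency of rates

In Sections B and C we assume the hypotheses of Proposition 1(ii).

A partition of a finite set is *reachable* if it has positive probability at time $\tau$, or equivalently at every positive time. Its blocks then have disjoint convex hulls. By self-consistency, restrictions of reachable partitions are reachable, and each reachable partition has a reachable extension to any larger finite set.

Write $q(\sigma)$ for the measure of cut rates from a partition $\sigma$ of a finite set $S'$. For $S\subset S'$, let $q(\sigma)|_S$ be its image under restriction, with the deleted cuts omitted. This operation is transitive.

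**Lemma 1.** *Let $(\sigma_t)$ be the process on $S'$ and let $0<t<\tau$. Let $G$ be an event determined by the record restricted to $S$ up to time $t$, on which $\sigma_t|_S=\rho$. Then*
$$
\sum_\sigma\mathbb P(G,\ \sigma_t=\sigma)\,q(\sigma)|_S=\mathbb P(G)\,q(\rho).\tag{3}
$$

*Proof.* Fix a measurable set of cuts of $\rho$. Consider the probability that $G$ occurs and that the next restricted cut arrives by time $t+h$ and lies in this set. Both chains have finitely many states, so two jumps in $(t,t+h]$ have probability $O(h^2)$. The right derivative at $h=0$ is the left side of (3) when computed on $S'$, and the right side when computed on $S$. ∎

**Lemma 2.** *Let $\rho$ be a partition of $S$, and let $y\in S$ and $x\notin S$. Form $\rho^x$ by adding $x$ to the block of $y$. Suppose that, with positive probability, the process on $S$ is at $\rho$ at time $\tau$ and has used no hyperplane meeting the segment $\overline{xy}$. Then $q(\rho^x)|_S=q(\rho)$.*

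*Proof.* There is a path $\{S\}=\rho_0,\dots,\rho_n=\rho$ in which each step has positive rate using hyperplanes that miss $\overline{xy}$. Run the process on $S\cup\{x\}$. Let $G_t$ be the event that its restriction to $S$ makes exactly these steps by time $t$, using such hyperplanes. Then $\mathbb P(G_t)\ge ct^n$ for some $c>0$ and all small $t$.

If $G_t$ occurs and there are no further cuts on $S\cup\{x\}$, then $x$ stays with $y$, so $\sigma_t=\rho^x$. The probability of at least $n+1$ cuts is $O(t^{n+1})$. Hence $\mathbb P(\sigma_t=\rho^x\mid G_t)\to1$ as $t\downarrow0$. Divide (3) by $\mathbb P(G_t)$ and let $t\downarrow0$. ∎

**Lemma 3.** *For every reachable partition $\sigma$ of $S'$ and every nonempty $S\subset S'$,*
$$q(\sigma)|_S=q(\sigma|_S).$$

*Proof.* By transitivity we may take $S'=S\cup\{x\}$. Put $\rho=\sigma|_S$.

*Case 1: $\{x\}$ is not a block of $\sigma$.* Let $y$ be a nearest point to $x$ among the other points of its block. Then $\overline{xy}\cap S=\{y\}$, because the blocks have disjoint convex hulls. Let $c>0$ be the probability of $\sigma$ at time $\tau$.

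For $J\subset\mathcal H$, let $\mu(J)$ be the expected number of cuts on $S$ up to time $\tau$ whose hyperplane lies in $J$. This measure is finite, and it gives no mass to the hyperplanes through a fixed point. Every point therefore has a neighbourhood such that the hyperplanes meeting it have $\mu$-mass below $c$. By compactness we can subdivide the segment as $y=x_0,x_1,\dots,x_m=x$ so that
$$
\mu\{H:H\cap\overline{x_jx_{j+1}}\ne\emptyset\}<c\qquad(0\le j<m).\tag{4}
$$
Let $\sigma^j$ be $\rho$ with $x_j$ added to the block of $y$, so that $\sigma^0=\rho$ and $\sigma^m=\sigma$. Define $\sigma^{j,j+1}$ by adding both $x_j$ and $x_{j+1}$.

Run the process on $S\cup\{x_1,\dots,x_m\}$. With probability $c$, its restriction to $S'$ is $\sigma$ at time $\tau$. On this event every $x_j$ stays with $y$, by convexity. Consequently every cut visible on $S\cup\{x_j\}$ is visible on $S$. By (4), for each $j$ there is positive probability that this event occurs and that none of these cuts has a hyperplane meeting $\overline{x_jx_{j+1}}$.

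Lemma 2, applied on $S\cup\{x_j\}$ and on $S\cup\{x_{j+1}\}$, now gives
$$
q(\sigma^{j,j+1})|_{S\cup\{x_j\}}=q(\sigma^j),\qquad
q(\sigma^{j,j+1})|_{S\cup\{x_{j+1}\}}=q(\sigma^{j+1}).
$$
For $j=0$ the second identity is trivial. Restricting both identities to $S$ shows that $q(\sigma^j)|_S$ does not depend on $j$. Thus $q(\sigma)|_S=q(\rho)$.

*Case 2: $\{x\}$ is a block of $\sigma$.* Apply (3) with $G=\{\sigma_t|_S=\rho\}$. By Case 1, every other reachable extension of $\rho$ has restricted rates $q(\rho)$. Since $\sigma$ has positive probability, it has these restricted rates too. ∎

## C Proof of Proposition 1(ii)

Call $\mathcal B=\{B_1,\dots,B_k\}$ a *reachable family* if it is a reachable partition of its finite union. On the open set $O_{\mathcal B}=\bigcap_i[B_i]$, let
$$r_{\mathcal B}(dH)=q(\mathcal B;dH,\mathcal B)$$
be the rate at which all its blocks are split together. Lemma 3 has two consequences.

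- **(R1)** If $\rho$ is reachable and $\emptyset\ne I\subset\rho$, then $r_I(dH)=\sum_{J\supset I}q(\rho;dH,J)$.
- **(R2)** If $\mathcal B'$ is obtained by replacing each $B_i$ with a nonempty subset, then $r_{\mathcal B'}=r_{\mathcal B}$ on $O_{\mathcal B'}$.

**Lemma 4.** *For distinct points $z_1,\dots,z_k$ there is $\varepsilon>0$ with the following property. Any nonempty finite sets $B_i$ contained in the open $\varepsilon$-balls around the $z_i$ form a reachable family.*

*Proof.* For $i\neq j$, let $J_{ij}$ be the set of hyperplanes that separate $z_i$ from $z_j$ and miss all $k$ closed $\varepsilon$-balls. The process is separating and diffuse. For small $\varepsilon$, each $J_{ij}$ therefore has positive rate on the region $\{z_i,z_j\}$.

Consider the reachable partitions of $\bigcup_i(B_i\cup\{z_i\})$ that keep each set $B_i\cup\{z_i\}$ intact. The trivial partition is one of them. Choose one with the most blocks. If $z_i$ and $z_j$ shared a block, Lemma 3 would give a positive rate for separating them by a hyperplane in $J_{ij}$. Such a cut keeps all the sets intact, contradicting maximality. The blocks are therefore the sets $B_i\cup\{z_i\}$. Now restrict to $\bigcup_iB_i$. ∎

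**Lemma 5.** *For each $k\ge1$, the sets $O_{\mathcal B}$ of the reachable families with $k$ blocks cover $\mathcal H$. There is a measure $m_k$ on $\mathcal H$ such that $r_{\mathcal B}=m_k$ on $O_{\mathcal B}$ for all these families.*

*Proof.* Fix $H_0\in\mathcal H$ and a $k$-point set $Z\subset H_0$. Call $\mathcal B$ *small at $Z$* if $H_0\in O_{\mathcal B}$ and its blocks lie in respective balls around the points of $Z$, of a radius allowed by Lemma 4. Such families exist, which proves the covering statement.

The blockwise union of two families small at $Z$ is again small at $Z$. By (R2), their measures agree on a neighbourhood of $H_0$. Denote this common germ of a measure at $H_0$ by $\gamma(Z)$.

If $Z'\subset H_0$ is close to $Z$, then a sufficiently small family at $Z'$ is also small at $Z$. Hence $\gamma$ is locally constant. The space of unordered $k$-point subsets of $H_0\cong\mathbb R^{d-1}$ is connected for $d\ge2$. Hence $\gamma$ is constant.

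Now let $\mathcal B$ be any reachable family of $k$ blocks with $H_0\in O_{\mathcal B}$. In each $B_i$ choose two points on opposite sides of $H_0$, and let $z_i$ be the point where their segment meets $H_0$. The $z_i$ are distinct, because the convex hulls of the blocks are disjoint. Choose $B_i'$ to consist of two points of this segment, close to $z_i$ and on opposite sides of $H_0$, so that $\{B_i'\}$ is small at $\{z_i\}$.

By convexity, $\{B_i\cup B_i'\}$ is the only possible reachable extension of $\mathcal B$ to its union, so it is reachable. Applying (R2) twice shows that $r_{\mathcal B}$ has germ $\gamma$ at $H_0$.

Thus any two of the measures $r_{\mathcal B}$ agree locally on the intersection of their domains. Since $\mathcal H$ is second countable, they agree on that intersection and combine into a measure $m_k$. ∎

**Construction of $\Pi$.** Let $\rho$ be reachable. Restrict attention to the hyperplanes for which $\rho[H]$ is a given set of $n$ blocks. For a set $I$ of $k\geq1$ of these blocks, (R1), Lemma 5 and inclusion–exclusion give
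$$
q(\rho;dH,I)=\sum_{j=0}^{n-k}(-1)^j\binom{n-k}{j}m_{k+j}(dH).\tag{5}
$$
The sets $O_\rho$ with $|\rho|=n$ cover $\mathcal H$. So the right side of (5) is a nonnegative measure on all of $\mathcal H$, for every $n\ge k\ge1$. In particular $m_{k+1}\le m_k$.

Put $\Lambda=m_1$ and $f_k=dm_k/d\Lambda$. For $\Lambda$-almost every $H$,
$$
f_1(H)=1,\qquad\sum_{j=0}^l(-1)^j\binom lj f_{k+j}(H)\ge0\quad(k\ge1,\ l\ge0).
$$
Hausdorff's moment theorem [18] states that these conditions give a unique probability measure $F_H$ on $[0,1]$ with $f_k(H)=\int p^{k-1}F_H(dp)$ for all $k$. It is measurable in $H$ because its moments are. Set
$$\Pi(dH,dp)=\Lambda(dH)F_H(dp).$$
Then (5) becomes (1).

The measure $\Lambda$ is diffuse because the rates are. It is finite on $[B]$ for finite $B$. Every bounded set lies in a simplex, so $\Pi$ is admissible. The law of the process determines every $m_k$, and by (2) these determine $\Pi$. This proves uniqueness, and proves (ii) on finite regions.

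**Open regions.** Let finite sets $S_n$ increase to a dense subset of an open region $A$. Up to time $\tau$ there are finitely many cuts, and all blocks are nonempty and open. For large $n$ every block meets $S_n$, so the record is determined by its restrictions to the $S_n$. By the hypothesis and part (i), it has the shared-cut law on $[0,\tau]$.

It follows that the rates after the $l$-th cut equal (1) almost surely on $\{\tau_l<\tau\}$. This event has positive conditional probability given the first $l$ cuts without their times. The rates therefore agree almost surely after every cut, and the laws agree for every budget. ∎

## D Proof of Proposition 2

On a bounded open convex set $W$, the partition after the first cut determines its hyperplane. Let $\Lambda_W$ be the rate measure of that cut. Two cuts by time $t$ have probability $o(t)$. Comparing first-order terms therefore gives $\Lambda_W=\Lambda_V$ on $[V]$ for open convex $V\subset W$. These measures combine into a measure $\Lambda$, and $\Lambda\otimes\delta_0$ is admissible. The same comparison shows that the first split of a finite region has the rates induced by $\Lambda$.

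Fix a finite set $P$ and a division of $P$ into two nonempty parts. Let $\sigma$ be a reachable partition of a finite set $S\supset P$, with $P$ inside one block. Define $\Delta(\sigma)$ as the rate from $\sigma$ of dividing $P$ in this way, minus the $\Lambda$-measure of the hyperplanes that do so.

We prove $\Delta(\sigma)=0$ by induction on the number $n$ of blocks. The case $n=1$ was just treated. For $n\ge2$, use a second induction on the size of the smallest block $B$ disjoint from $P$.

The partition $\rho=\sigma|_{S\setminus B}$ has $n-1$ blocks, so $\Delta(\rho)=0$. The proof of Lemma 1 applies to the partition-valued chains and gives
$$
\sum_{\sigma':\ \sigma'|_{S\setminus B}=\rho}\mathbb P(\sigma_t=\sigma')\,\Delta(\sigma')=0,
$$
where the sum is over reachable partitions. The terms other than $\sigma$ are of three kinds.

- Terms with $n-1$ blocks vanish by the first induction.
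- If $\sigma'\ne\sigma$ has $n$ blocks, it has a block properly contained in $B$. Its term vanishes by the second induction. When $|B|=1$ there is no such term.
- Terms with more than $n$ blocks require at least $n$ cuts, and contribute $O(t^n)$.

Since $\mathbb P(\sigma_t=\sigma)\sim ct^{n-1}$ with $c>0$, we obtain $\Delta(\sigma)=0$.

Taking $P$ to be a whole block identifies all transition rates on finite regions. Open regions follow by restricting to finite sets that increase to a dense subset. ∎

## E Proof of Proposition 3

Polygons are taken to be open. Expectations refer to the uniform BSP-Tree process on $W$ up to time $\tau$, and we identify each cut with its chord.

Almost surely, every vertex in $W$ is a T-junction, where one cut (the *stem*) ends on an earlier cut (the *bar*). An *edge* is a piece of a cut between consecutive vertices, or between a vertex and $\partial W$.

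### E.1 Construction

Call a vertex $o$ *active* if the following conditions hold.

- **(A1)** Its three edges have lengths in $(1,1.1)$. They end at vertices $a_1,a_2\in W$ along the bar and $a_3\in W$ along the stem. The angle between stem and bar lies in $(80^\circ,100^\circ)$.
- **(A2)** Each edge $\overline{oa_i}$ belongs to the bar of $a_i$. The stem of $a_i$ leaves $a_i$ at an angle $\theta_i\in(10^\circ,20^\circ)$ to the direction $a_i-o$. For $i=1,2$, it lies on the side of the line $a_1a_2$ opposite to $a_3$.

Choose a measurable function $s:(10^\circ,20^\circ)\to\{-1,1\}$ with
$$
\int_{10^\circ}^{20^\circ}s(\theta)\sin\theta\,d\theta=0.\tag{6}
$$
Let $\psi=\mathbf 1_{(0,1/2)}-\mathbf 1_{(1/2,1)}$. For $z$ on the edge $\overline{oa_3}$ of an active vertex, put
$$
\varphi(z)=\tfrac14\,s(\theta_1)s(\theta_2)s(\theta_3)\,\psi(|z-o|),
$$
and put $\varphi=0$ elsewhere. This is unambiguous, because $\overline{oa_3}$ is not part of the stem of $a_3$.

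In the new process, a block $B$ is cut along a line $H$ whose chord has ends $z,z'$ at rate
$$
\big(1+\varphi(z)+\varphi(z')\big)\,\Lambda_0(dH).\tag{7}
$$
Parametrize lines by a crossing point on $\partial B$, with arc length $dz$, and the crossing angle $\theta\in(0,\pi)$. Then $\Lambda_0$ has the form $\sin\theta\,d\theta\,dz$. The function $\varphi$ integrates to zero on each edge, so the total rate for $B$ remains $PE(B)$. This gives property 1 and non-explosion.

Property 2 is immediate from the definition. For property 4, note that an open set of configurations of five cuts produces an active vertex inside a disc of radius $2$. So (7) differs from $\Lambda_0$ with positive probability. But a shared-cut process with first-cut measure $\Lambda_0$ splits every block at rate $\Lambda_0(dH)$, by (2).

It remains to prove property 3.

### E.2 Expansion of the likelihood ratio

A *hit* $e$ is the arrival of a cut end at a point $z$ where $\varphi(z)\ne0$ just before the cut. Its *centre* is the corresponding active vertex $o$. Its *corners* are $a_1,a_2,a_3$, its closed triangle is $K_e=\operatorname{conv}\{a_1,a_2,a_3\}$, and its value is $\xi_e=\varphi(z)$. A hit leaves an edge of length less than $1$ at $o$, so each vertex is the centre of at most one hit.

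The two processes have the same total rates. The density of the new law on $W$ with respect to the BSP-Tree law is therefore
$$L_W=\prod_{\text{cuts}}\big(1+\varphi(z)+\varphi(z')\big).$$
Let $L_V$ be the corresponding density for $V$, evaluated on the restricted record. Since $V$ is open and convex, the hits of the restricted record are exactly those with $K_e\subset V$. Expanding the products gives
$$
L_W-L_V=\sum_{E\in\mathcal E}\ \prod_{e\in E}\xi_e.\tag{8}
$$
Here $\mathcal E$ consists of the sets of hits that have pairwise distinct times and include some $e$ with $K_e\not\subset V$.

The sum of the absolute values in (8) is at most $2^N$, where $N$ is the number of hits. Each centre is an end of a cut longer than $1$, and every such cut meets a fixed square grid of mesh $1/2$. The cuts meeting a fixed chord of $W$ arrive at a constant rate, so their number is Poisson. Thus $N$ is at most twice a finite sum of Poisson variables, and Hölder's inequality gives $\mathbb E\,2^N<\infty$.

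The BSP-Tree process is self-consistent. It therefore suffices to prove
$$
\mathbb E\big[g\,(L_W-L_V)\big]=0\tag{9}
$$
for every bounded measurable function $g$ of the record restricted to $V$.

### E.3 Two geometric lemmas

**Lemma 6.** *No vertex is a corner of two hits.*

*Proof.* Suppose $a$ is a corner of hits with centres $o\ne o'$, and that the hit at $o'$ is not earlier than the hit at $o$. Both centres lie on the bar of $a$, in the direction making an obtuse angle with its stem, at distances in $(1,1.1)$ from $a$.

Just before the hit at $o'$, both centres are vertices and $\overline{o'a}$ is an edge. Hence $o'$ lies between $o$ and $a$. The edge from $o'$ towards $o$ then has length less than $0.1$, contradicting (A1). ∎

For a corner $a_i$ of a hit, with $\{i,j,k\}=\{1,2,3\}$, define the open cone
$$
U_i=\{a_i+\alpha(a_i-a_j)+\beta(a_i-a_k):\alpha,\beta>0\}.
$$
Let $D_i$ be the closed wedge with apex $a_i$ swept out by the ray of its stem as $\theta_i$ ranges over $[10^\circ,20^\circ]$, on the same side of the bar. By (A1) and the law of sines, all angles of the triangles $oa_1a_3$ and $oa_2a_3$ exceed $20^\circ$. Together with (A2), this gives
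$$
D_i\setminus\{a_i\}\subset U_i.\tag{10}
$$

**Lemma 7.** *For $E\in\mathcal E$, put $M_E=\operatorname{conv}\big(\overline V\cup\bigcup_{e\in E}K_e\big)$. Some hit in $E$ has a corner whose cone misses $M_E$.*

*Proof.* First, a convex set that meets all three cones of a triangle $K$ contains $K$ in its interior. To see this, take $b_i\in U_i$ and a nonzero linear functional $\ell$. If $\ell$ attains its maximum over $K$ at $a_i$, then $\ell(b_i)>\ell(a_i)$. So the support function of $\operatorname{conv}\{b_1,b_2,b_3\}$ exceeds that of $K$ in every direction.

If the lemma failed, every $K_e$ with $e\in E$ would thus lie in the interior of $M_E$. All extreme points of $M_E$ would then lie in $\overline V$. This gives $M_E=\overline V$ and $K_e\subset V$ for every $e\in E$, contrary to the definition of $\mathcal E$. ∎

Call the lexicographically first such corner the *pivot* of $E$. It depends only on $V$ and the triangles of $E$.

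### E.4 Cancellation

Group the terms of (8) according to their pivot $a$. Let $\theta$ be the acute angle at $a$ and $D$ its wedge. By Lemma 6, exactly one hit in each such set $E$ has $a$ as a corner. Factoring out its sign, write
$$
g\,(L_W-L_V)=\sum_a s(\theta)\,Z_a,\qquad
Z_a=\frac{g}{s(\theta)}\sum_{E\text{ with pivot }a}\ \prod_{e\in E}\xi_e.
$$
The first sum is over all vertices with acute angle in $(10^\circ,20^\circ)$.

The vertex $a$ is created at some time $t$ by a cut of a block $B$. This cut is specified by $a\in\partial B$, the direction $\pm$ along the bar towards which it leans, and $\theta$. The strong Markov property and the compensation formula give
$$
\mathbb E[g(L_W-L_V)]=\mathbb E\int_0^\tau\! dt\sum_{B\in\boxplus_{t-}}\int_{\partial B\cap W}\!da\sum_\pm\int_{10^\circ}^{20^\circ}\!s(\theta)\sin\theta\;\widehat{\mathbb E}_\theta[Z_a]\,d\theta.\tag{11}
$$
Under $\widehat{\mathbb E}_\theta$, the past before $t$ is fixed, the specified cut is inserted, and the BSP-Tree process continues. Section E.2 provides the absolute integrability needed here.

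Fix the past and $(t,B,a,\pm)$. This also fixes $D$. We show in two steps that $\widehat{\mathbb E}_\theta[Z_a]$ does not depend on $\theta$.

*Step 1: the law of the evolution in $W\setminus D$ does not depend on $\theta$.* The set $B\setminus D$ consists of two fixed convex polygons. For every $\theta$, one of them lies in each child of $B$. By independence of blocks and self-consistency, they carry independent BSP-Tree processes after time $t$. The other blocks evolve independently of these, with laws not involving $\theta$.

*Step 2: $Z_a$ is a function of the past and of the evolution in $W\setminus D$, and this function does not depend on $\theta$.* If $V$ meets $D$, then by (10) no set has pivot $a$, and $Z_a=0$. Otherwise $g$ is determined by the stated data.

Again by (10), a set with pivot $a$ contains only hits with $K_e\cap D\subset\{a\}$. The times, triangles and values of all such hits can be recovered as follows.

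- Hits before time $t$ are determined by the past.
- A hit at time $t$ occurs at an end of the inserted cut. That end lies in $K_e\cap D$, so it is $a$. The hit is then determined by the past and by $a$.
- A later hit is determined by the cuts in an arbitrarily small neighbourhood of the three edges at its centre. Every point of these edges other than $a$ lies outside the closed set $D$. Almost surely $a$ remains a T-junction, which is known apart from the value of $\theta$. It cannot be the centre, since its stem edge would then lie in $K_e\cap D$. If it is a corner, conditions (A1) and (A2) do not depend on $\theta\in(10^\circ,20^\circ)$, and $\theta$ enters $\xi_e$ only through the factor $s(\theta)$.

The times and triangles determine which sets belong to $\mathcal E$ and have pivot $a$. Each such set contributes exactly one factor $s(\theta)$, and this factor has been removed from $Z_a$. This completes Step 2.

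The innermost integral in (11) now vanishes by (6). This proves (9), and with it Proposition 3. ∎
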